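\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\X{\mathcal{X}}\def\F{\mathcal{F}}\def\B{\mathcal{B}}\def\Q{\mathcal{Q}}
\def\U{\mathbb{U}}\def\R{\mathbb{R}}\def\E{\mathbf{E}}
\def\be{\mathbf{e}}\def\bn{\mathbf{n}}\def\one{\mathbf{1}}
\def\xinit{x_{\mathrm{init}}}\def\xrand{x_{\mathrm{rand}}}
\def\xnear{x_{\mathrm{near}}}\def\xnew{x_{\mathrm{new}}}
\def\Xgoal{\X_{\mathrm{goal}}}\def\Tp{T_{\mathrm{prop}}}
\def\dist{\mathrm{dist}}

\begin{document}

\title{Probabilistic completeness of kinodynamic RRT with random durations: sharp worst-case dependence on clearance, and best-input extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinbort et al.\ proved that kinodynamic RRT with random controls and durations fails after $k$ iterations with probability at most $ae^{-bk}$. Their rate $b$ can be exponentially small in $1/\delta$, where $\delta$ is the clearance of a solution. We determine the worst-case dependence on $\delta$ for bounded Lipschitz systems with $d\ge2$ state variables and $D$ inputs, with the time horizon and system constants fixed and a mild thickness condition on the control set. The optimal rate is $b=\Theta(\delta^{d+D+1})$, and the worst-case expected number of iterations is $\delta^{-\alpha+o(1)}$, where $\alpha=3d/2+1+\max\{D,3/2\}$. The solution may use any measurable control. We also answer their question on RRT with random durations and best-input extension: it is probabilistically complete, with optimal worst-case rate $\Theta(\delta^{d+2})$. Finally, both variants remain complete for bounded continuous dynamics with unique solutions, provided that arbitrarily short durations are sampled.
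\end{abstract}

\begin{IEEEkeywords}
Motion and path planning, kinodynamic planning, sample complexity
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{or} a quarter of a century, the Rapidly-exploring Random Tree (RRT) of LaValle and Kuffner~\cite{LK01} has been a standard tool for planning under differential constraints. In each iteration it draws a random state, selects the nearest vertex of its tree, and simulates the system forward from that vertex. The control is either drawn at random or chosen to end as close as possible to the random state. The second rule is called \emph{best-input extension}.

Kleinbort, Solovey, Littlefield, Bekris and Halperin~\cite[Theorem~2]{KSLBH} proved that RRT with random controls and random durations is probabilistically complete (PC). They assume Lipschitz dynamics and a solution with positive clearance and a piecewise constant control, and they bound the probability of failure after $k$ iterations by $ae^{-bk}$.

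This leaves two basic matters unresolved. The first is how long RRT takes. The rate $b$ in~\cite{KSLBH} contains a factor $4^{-md}$, where $m$ is the number of pieces of the solution and $d$ is the dimension. Even over a fixed horizon, a problem with clearance $\delta$ may require $m$ to be of order $1/\delta$ (Section~\ref{sec:lower}), and the resulting bound on the number of iterations is then exponential in $1/\delta$. The second is whether best-input extension is PC when durations are random, a question posed in~\cite{KSLBH}. We address both.

\subsection{Contribution}
Consider bounded dynamics on a bounded state space in $\R^d$, with a compact control set in $\R^D$. Suppose that some measurable control yields a solution with clearance $\delta$ and duration at most $T$. Let $N$ be the number of iterations until RRT reaches the goal. Below, $c$ and $C$ depend on $T$ and on the system constants, but not on $\delta$, the obstacles, or the number of control switches.

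\begin{enumerate}
\item \emph{Random control.} If the dynamics are Lipschitz in the state and the control, and the control set is thick (a convex body suffices), then
\[\Pr[N>k]\le\exp\big(C\delta^{-(d+1)/2}-c\,\delta^{d+D+1}k\big).\]
For $d\ge2$ the rate $\delta^{d+D+1}$ is optimal (Theorems~\ref{thm:random} and~\ref{thm:lower}).

\item \emph{Number of iterations.} In the same setting, for $d\ge2$, the worst case of $\E N$ is $\delta^{-\alpha+o(1)}$ as $\delta\to0$, where
\begin{equation}\label{eq:alpha}
\alpha=\tfrac{3d}{2}+1+\max\{D,\tfrac32\}
\end{equation}
(Theorems~\ref{thm:random}, \ref{thm:time} and~\ref{thm:lower}).

\item \emph{Best input.} If the dynamics are continuous, and Lipschitz in the state, then best-input extension with uniformly random durations satisfies
\[\Pr[N>k]\le\exp\big(C\delta^{-(d+1)}-c\,\delta^{d+2}k\big).\]
For $d\ge2$ the rate $\delta^{d+2}$ is optimal (Theorems~\ref{thm:best} and~\ref{thm:bestlower}).

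\item \emph{No Lipschitz condition.} For continuous dynamics with unique solutions, both variants have an exponentially decaying failure probability whenever arbitrarily short positive durations are sampled. Without such durations neither is PC in general (Theorem~\ref{thm:cont}).
\end{enumerate}

Optimality always refers to the dependence on $\delta$, in the worst case over problems whose other parameters are bounded.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:rate} and~\ref{sec:time} contain the upper bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:cont} treats continuous dynamics, and Section~\ref{sec:disc} lists open problems.

\section{Related work}\label{sec:related}
LaValle and Kuffner~\cite{LK01} outlined a completeness argument for kinodynamic RRT. Kunz and Stilman~\cite{KS14} showed that the variant with a fixed time step and best-input extension is not PC. Caron et al.~\cite{CPN17} proved completeness for state-based steering, and Li et al.~\cite{LLB16} analyzed random forward propagation with other rules for selecting a vertex.

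The closest work to ours is~\cite{KSLBH}. Its corrected proof follows a solution through a chain of balls of geometrically increasing radii. Chains of balls also underlie the analyses of AO-RRT~\cite{AORRT} and of RRT for hybrid systems~\cite{WS22}. In~\cite{AORRT}, controls that are not piecewise constant are treated by approximation, under additional assumptions. We know of no earlier completeness proof for best-input extension with random durations.

\subsection{Finite-sample bounds}
For geometric RRT with step size $\epsilon$ in a cube without obstacles, Anand and Devroye~\cite{AD20} found the covering time to be $\Theta(\epsilon^{-d}\log(1/\epsilon))$. For forward propagation, Deshpande and How~\cite{DH26} recently obtained deterministic finite-sample guarantees for a different planner on differentially flat systems. We are not aware of matching upper and lower bounds in the clearance for kinodynamic RRT.

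Two ideas used below come from earlier work. Testing velocities against the direction from a set to an outside point is the basis of extremal and proximal aiming~\cite{KS88,CLSW98}, and the Euler construction in Section~\ref{sec:cont} is the standard one from that theory. The observation that an advance of $\epsilon$ is felt in a cone of aperture about $\sqrt\epsilon$, which underlies Lemma~\ref{lem:potential}, appears for geometric RRT in~\cite{AD20}.

\section{Failure rate of RRT under Lipschitz dynamics}\label{sec:rate}
We first fix the model. We then measure progress by averaging the distance to the tree over a tube around the solution, so the solution never has to be cut into pieces.

\subsection{Preliminaries}
Let $\B_r(x)$ denote an open Euclidean ball, $|\cdot|$ Lebesgue measure, and $\zeta_d$ the volume of the unit ball in $\R^d$, with $\zeta_0=1$. Write $z_+=\max\{z,0\}$. The state space $\X\subset\R^d$ is bounded and measurable, $\F\subseteq\X$ is the free space, and $\U\subset\R^D$ is compact. The system is
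\begin{equation}\label{eq:ode}
\dot x=f(x,u),
\end{equation}
where $f:\R^d\times\U\to\R^d$ is continuous and $\|f\|\le M$. These assumptions hold throughout the paper. We write $\varphi_t(v,u)$ for the state reached from $v$ by applying the constant control $u$ for time $t$.

\begin{definition}
A \emph{$\delta$-solution} is a trajectory $\pi:[0,t_\pi]\to\R^d$ of~\eqref{eq:ode}, generated by a measurable control $\Upsilon:[0,t_\pi]\to\U$, such that $\pi(0)=\xinit$, $\B_\delta(\pi(s))\subseteq\F$ for all $s$, and $\B_\delta(\pi(t_\pi))\subseteq\Xgoal$.
\end{definition}

RRT starts with the vertex set $V=\{\xinit\}$ and repeats the following steps, with independent random draws.
\begin{enumerate}
\item Draw $\xrand$ uniformly from $\X$, and let $\xnear\in V$ be nearest to it.
\item Draw a duration $t$ uniformly from $[0,\Tp]$.
\item Choose $u'\in\U$. The \emph{random-control} variant draws it uniformly. The \emph{best-input} variant takes a minimizer of $\|\varphi_t(\xnear,u')-\xrand\|$.
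\item If the resulting trajectory lies in $\F$, add $\xnew=\varphi_t(\xnear,u')$ to $V$ as a child of $\xnear$.
\end{enumerate}
Ties may be broken by any measurable rule. Let $N$ be the first iteration after which $V$ meets $\Xgoal$. For the analysis, we let the algorithm keep running afterwards.

In this section and the next, we fix a $\delta$-solution with $0<t_\pi\le T$ and $0<\delta\le1/2$. We use the following conditions.
\begin{itemize}
\item[(A1)] $f$ is $K_x$-Lipschitz in $x$.
\item[(A2)] $f$ is $K_u$-Lipschitz in $u$, where without loss of generality $K_u\ge M$. Moreover, $|\U|>0$, and there is $\kappa>0$ such that $|\B_\epsilon(u)\cap\U|\ge\kappa\epsilon^D|\U|$ for all $\epsilon\in(0,1]$ and all values $u$ of $\Upsilon$.
\end{itemize}
The last requirement holds when $\U$ is a convex body. It also holds when $\Upsilon$ takes finitely many values in the interior of $\U$; the proof in~\cite{KSLBH} likewise uses a ball of admissible controls around each value. The letters $c,C$ denote positive constants that depend only on $d,D,M,K_x,K_u,\kappa,T,\Tp$ and $|\X|$, while $c_d,C_d$ depend only on $d$.

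Assume (A1), and set
\[r=\frac{\delta e^{-K_xT}}{9+2T/\Tp},\qquad g=\frac rT,\qquad Z=\frac{2\zeta_d\,r^{d+2}}{d+2}.\]
Thus $r$ and $g$ are constant multiples of $\delta$, and $w(z)=(r^2-\|z\|^2)_+/Z$ is a probability density. Given a finite set $V\ni\xinit$, define
\[\rho(y)=\dist(y,V),\qquad\bar\rho(x)=\int\rho(x+z)w(z)\,dz,\]
and $q(s)=\bar\rho(\pi(s))$. As $\rho$ is $1$-Lipschitz, $\bar\rho$ is continuously differentiable with $\|\nabla\bar\rho\|\le1$, and
\begin{equation}\label{eq:close}
|\rho(y)-q(s)|\le\|y-\pi(s)\|+r .
\end{equation}
Put $a(s)=f(\pi(s),\Upsilon(s))$ and
\[\theta(s)=K_x\big(q(s)+4r\big)+2r/\Tp .\]
Let
\[G(s)=\big(\langle\nabla\bar\rho(\pi(s)),a(s)\rangle-\theta(s)\big)_+\]
if $4r\le q(s)\le\delta-4r$, and $G(s)=0$ otherwise. A time $s$ is \emph{active} if $G(s)>0$.

When an active time is fixed, we write $x=\pi(s)$, $u=\Upsilon(s)$ and $B=\B_r(x)$, and we drop the argument of $q,a,\theta,G$. Then
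\begin{equation}\label{eq:active}
\begin{gathered}
2r\le\rho\le q+2r\ \text{ on }B,\qquad\B_{q+4r}(x)\subseteq\F,\\
2r/\Tp<\|a\|\le M .
\end{gathered}
\end{equation}

\subsection{Probabilistic completeness proof}
We begin with four lemmas. The first says that, until the goal is reached, the solution moves away from the tree faster than the Lipschitz constant alone can explain.

\begin{lemma}\label{lem:gronwall}
If $V\cap\Xgoal=\emptyset$, then $\frac1{t_\pi}\int_0^{t_\pi}G(s)\,ds\ge g$. In particular, $g\le M$.
\end{lemma}
\begin{proof}
By~\eqref{eq:close}, $q(0)\le r$ and $q(t_\pi)\ge\delta-r$. Let $s_1$ be the first time at which $q=\delta-4r$, and $s_0$ the last earlier time at which $q=4r$. Almost everywhere on $[s_0,s_1]$ we have $\dot q\le K_x(q+4r)+2r/\Tp+G$. Gr\"onwall's inequality for $q+4r$ gives
\[\delta\le e^{K_xT}\Big(8r+\frac{2rT}{\Tp}+\int_0^{t_\pi}G\Big).\]
By the choice of $r$, this means $\int_0^{t_\pi}G\ge r\ge gt_\pi$.
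\end{proof}

Next we express $G$ as an average over states and durations. For an active time, a \emph{pair} is a point $(y,t)$ with $t>0$ and $y,y+ta\in B$. Every pair has $t<2r/\|a\|<\Tp$. Its \emph{surplus} is
\[S=S(y,t)=\frac{\rho(y+ta)-\rho(y)}t-\theta .\]
The pair is \emph{good} if $\|a\|tS\ge rg/(2d+4)$. A good pair satisfies
\begin{equation}\label{eq:good}
\frac g{4(d+2)}\le S\le M,\qquad tS\ge\frac{rg}{2(d+2)M}.
\end{equation}

\begin{lemma}\label{lem:chord}
The density $\|a\|^2t/Z$ defines a probability measure $P$ on pairs, and $\E_P[S\,\one_{\mathrm{good}}]\ge G-g/2$.
\end{lemma}
\begin{proof}
For a Lipschitz function $\phi$ on $[-L,L]$, Fubini's theorem gives
\[\iint_{\xi<\xi'}\big(\phi(\xi')-\phi(\xi)\big)d\xi\,d\xi'=\int_{-L}^L(L^2-\xi^2)\phi'(\xi)\,d\xi .\]
Apply this to $\rho$ on each chord of $B$ parallel to $a$, with $\xi$ measured from the midpoint of the chord. At the point $y$ with coordinate $\xi$ we have $L^2-\xi^2=Zw(y-x)$. Integrating over the chords and substituting $\xi'-\xi=t\|a\|$, we obtain
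\[\iint\frac{\rho(y+ta)-\rho(y)}t\cdot\frac{\|a\|^2t}Z\,dt\,dy=\langle\nabla\bar\rho(x),a\rangle .\]
The same identity for the function $\langle\cdot,a\rangle$ in place of $\rho$ shows that $P$ has mass one. Hence $\E_PS=G$. Moreover,
\[\E_P[1/t]\le\frac{\|a\|^2}Z\cdot\zeta_dr^d\cdot\frac{2r}{\|a\|}=\frac{(d+2)\|a\|}r ,\]
so the pairs that are not good contribute at most $g/2$ to $\E_PS$.
\end{proof}

The third lemma compares a propagation step with a straight motion at velocity $a$.

\begin{lemma}\label{lem:prop}
Fix an active time. Let $y,y+ta\in B$ with $t\ge0$, let $v\in\R^d$ and $u'\in\U$, and suppose that
\[L:=\|v-y\|+t\big(\theta+K_u\|u'-u\|\big)\le q+2r .\]
Under (A1) and (A2), the trajectory from $v$ with control $u'$ and duration $t$ lies in $\F$ and ends within distance $L$ of $y+ta$.
\end{lemma}
\begin{proof}
Let $\varepsilon(\tau)=\|\varphi_\tau(v,u')-y-\tau a\|$. While $\varepsilon\le q+3r$, the trajectory is in $\B_{q+4r}(x)\subseteq\F$, and $\varepsilon$ grows at rate at most $K_x(q+4r)+K_u\|u'-u\|$. So $\varepsilon\le L\le q+2r$ during this period, which by continuity lasts until time $t$.
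\end{proof}

Call an iteration \emph{$\gamma$-useful at $s$} if $s$ is active and the iteration adds a vertex with $\|\xnew-y\|\le\rho(y)-\gamma$ for some $y\in B$. Here $\rho$ refers to the tree before the iteration. We keep track of such iterations with the potentials
\[\Phi_s=\int_{\B_{2r}(\pi(s))}\min\{\rho,\delta\},\qquad\Phi=\frac1{t_\pi}\int_0^{t_\pi}\Phi_s\,ds .\]
They lie in $[0,\delta\zeta_d(2r)^d]$ and never increase as the tree grows.

\begin{lemma}\label{lem:potential}
Let $0<\gamma\le r$. Suppose that, whenever $V\cap\Xgoal=\emptyset$, the probability that the next iteration is $\gamma$-useful at $s$ has average at least $p$ over $s\in[0,t_\pi]$. Then
\[\Pr[N>k]\le\exp\Big(C_d\,\frac\delta r\Big(\frac r\gamma\Big)^{(d+1)/2}-\frac{pk}2\Big).\]
\end{lemma}
\begin{proof}
Consider an iteration that is $\gamma$-useful at $s$, with witness $y$. Put $L=\rho(y)-\gamma\ge r$, and write $\xnew=y+L'\bn$ with $\|\bn\|=1$ and $0\le L'\le L$. Take any point $z=y+\xi\bn+z_\perp$ with $\xi\in[r/4,r/2]$, $z_\perp\perp\bn$ and $\|z_\perp\|^2\le\gamma r/6$. Since $|L'-\xi|\le L-\xi$ and $L-\xi\ge r/2$,
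\[\|z-y\|\le\xi+\gamma/3,\qquad\|z-\xnew\|\le L-\xi+\gamma/6 .\]
The first bound gives $\rho(z)\ge L+2\gamma/3-\xi$, so $\rho(z)$ drops by at least $\gamma/2$. It also gives $z\in\B_{2r}(x)$, where $\rho\le q+3r<\delta$. These points $z$ fill a volume $\frac r4\zeta_{d-1}(\gamma r/6)^{(d-1)/2}$. Hence $\Phi_s$ drops by at least $\eta:=c_d(\gamma r)^{(d+1)/2}$.

Let primes denote values after an iteration that starts with $V\cap\Xgoal=\emptyset$. By Jensen's inequality,
\begin{align*}
\E\,e^{(\Phi'-\Phi)/\eta}&\le\frac1{t_\pi}\int_0^{t_\pi}\E\,e^{(\Phi_s'-\Phi_s)/\eta}\,ds\\
&\le1-(1-e^{-1})p\le e^{-p/2}.
\end{align*}
By induction, after $k$ iterations $\E[e^{\Phi/\eta}\one_{N>k}]$ is at most $\exp(\delta\zeta_d(2r)^d/\eta-pk/2)$. The claim follows because $\Phi\ge0$.
\end{proof}

We can now bound the failure probability of both variants.

\begin{theorem}\label{thm:random}
Assume (A1), (A2), and that a $\delta$-solution of duration at most $T$ exists. Then random-control RRT satisfies, for all $k$,
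\[\Pr[N>k]\le\exp\big(C\delta^{-(d+1)/2}-c\,\delta^{d+D+1}k\big).\]
Consequently, $\E N\le C\delta^{-(3d+3)/2-D}$.
\end{theorem}
\begin{proof}
Let $V\cap\Xgoal=\emptyset$ and fix an active time. Suppose that the sampled state and duration form a good pair $(y,t)$, and that the sampled control satisfies $K_u\|u'-u\|\le S/2$. We have
\[\|\xnear-y\|+t(\theta+S/2)=\rho(y+ta)-tS/2\le q+2r .\]
By Lemma~\ref{lem:prop} and~\eqref{eq:good}, the iteration is $\gamma$-useful, with witness $y+ta$ and $\gamma=rg/(4(d+2)M)\le r$.

On the set of pairs, the sampled state and duration have density $1/(|\X|\Tp)$, whereas $P$ has density at most $2rM/Z$. By (A2), the probability of a useful iteration is therefore at least
\[\frac{\kappa Z}{2rM|\X|\Tp}\,\E_P\Big[\Big(\frac S{2K_u}\Big)^D\one_{\mathrm{good}}\Big]\ge c\,r^{d+1}\Big(G-\frac g2\Big)_+^D,\]
where we used Jensen's inequality and Lemma~\ref{lem:chord}. The last bound is trivially valid at inactive times as well. By Jensen's inequality and Lemma~\ref{lem:gronwall}, its average over $s$ is at least $cr^{d+1}g^D$. Now apply Lemma~\ref{lem:potential}, noting that $r/\gamma\le C/\delta$. Summing $\min\{1,\cdot\}$ of the resulting bound over $k$ gives the bound on $\E N$.
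\end{proof}

\begin{theorem}\label{thm:best}
Assume (A1), and that a $\delta$-solution of duration at most $T$ exists. Then best-input RRT satisfies, for all $k$,
\[\Pr[N>k]\le\exp\big(C\delta^{-(d+1)}-c\,\delta^{d+2}k\big),\]
where $c$ and $C$ depend only on $d,M,K_x,T,\Tp$ and $|\X|$.
\end{theorem}
\begin{proof}
Let $V\cap\Xgoal=\emptyset$ and fix an active time. Almost every $y\in B$ has a unique nearest vertex $v$, and $\nabla\rho(y)=(y-v)/\rho(y)$. Put $S_0(y)=\langle\nabla\rho(y),a\rangle-\theta$. Then $S_0\le M$ and $\int S_0(y)w(y-x)\,dy=G$.

Suppose that $\xrand=y\in B$ with $S_0(y)\ge g/2$, and that the duration $t$ lies in $[t_y/2,t_y]$, where $t_y=rS_0(y)/M^2\le r/M<\Tp$. Every control keeps the trajectory within distance $r$ of $v$, hence inside $\B_{q+4r}(x)\subseteq\F$. So a vertex is added, whichever control is chosen.

For the control $u$ we have $\|\varphi_t(v,u)-v-ta\|\le t\theta$. Since $\rho(y)\ge2r$, we also have
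\[\|y-v-ta\|\le\rho(y)-t\langle\nabla\rho(y),a\rangle+\frac{t^2M^2}{4r}.\]
The best input does at least as well as $u$, so
\[\|\xnew-y\|\le\rho(y)-\tfrac34tS_0(y).\]
Thus the iteration is $\gamma$-useful with $\gamma=rg^2/(16M^2)\le r$. As $w\le r^2/Z$, the probability of this event is at least
\[\int_B\frac{rS_0(y)\,\one_{S_0(y)\ge g/2}}{2M^2\Tp|\X|}\,dy\ge\frac{Z\,(G-g/2)}{2rM^2\Tp|\X|}.\]
By Lemma~\ref{lem:gronwall}, the average over $s$ is at least $cr^{d+1}g$. Apply Lemma~\ref{lem:potential} with $r/\gamma\le C/\delta^2$.
\end{proof}

\section{Number of iterations of RRT with two or more inputs}\label{sec:time}
For $D=1$, Theorem~\ref{thm:random} already gives $\E N\le C\delta^{-\alpha}$. For $D\ge2$ its bound is too large by a factor $\delta^{-1/2}$. The reason is that imprecise controls quickly turn one well-placed vertex into a row of almost equally well-placed ones, and a row attracts more samples than a single vertex. Throughout this section we consider random-control RRT with $d,D\ge2$, under (A1) and (A2).

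We first estimate the volume of samples attracted by a row.

\begin{lemma}\label{lem:volume}
Let $\Gamma\subset\R^d$ be a segment of length $R$, let $L,\ell>0$, and let $V'$ be a finite set with $\dist(\cdot,V')\le L$ on $\Gamma$. Then
\[\Omega=\{z:\dist(z,V')+\dist(z,\Gamma)\le L+\ell\}\]
has volume at least $c_dRL^{d/2}\ell^{d/2-1}$.
\end{lemma}
\begin{proof}
For $v\in V'$ with $\dist(v,\Gamma)\le L$, let $v^*$ be the point of $\Gamma$ nearest to $v$. The ellipsoid $E_v=\{z:\|z-v\|+\|z-v^*\|\le L+\ell\}$ lies in $\Omega$. It has one semi-axis of length $(L+\ell)/2$ and $d-1$ semi-axes of length
\[\beta_v=\tfrac12\sqrt{(L+\ell)^2-\|v-v^*\|^2}\ge\sqrt{L\ell/2}.\]
So $|E_v|\ge c_d\beta_vL^{d/2}\ell^{d/2-1}$, and we are done if some $\beta_v\ge R/6$.

Assume otherwise. If $y\in\Gamma$ and $\|y-v\|\le L$, then $\|y-v^*\|^2\le L^2-\|v-v^*\|^2\le4\beta_v^2$. Hence the closed intervals of radius $2\beta_v$ about the points $v^*$ cover $\Gamma$. Keep those that meet the middle third of $\Gamma$. By the Vitali covering lemma, some pairwise disjoint subfamily has total length $\sum4\beta_v\ge R/9$.

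For each member of this subfamily, $v^*$ is not an endpoint of $\Gamma$, so $v-v^*$ is orthogonal to $\Gamma$. The projection of $E_v$ on the line of $\Gamma$ is then the interval of radius $\beta_v$ about $v^*$. These ellipsoids are therefore disjoint, and their volumes add up to the stated bound.
\end{proof}

The next lemma builds rows on a sequence of scales. Let $J=\lceil\sqrt{\ln(1/\delta)}\,\rceil$.

\begin{lemma}\label{lem:transport}
There is an integer $k_0\le e^{CJ}\delta^{-3d/2-D}$ with the following property. For every current vertex set $V$, active time, and good pair $(y,t)$, the next $k_0$ iterations decrease $\rho(y+ta)$ by at least $tS/2$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
The quantities $\rho,q,\theta,S$ refer to $V$ and stay fixed, while $V'$ denotes the growing vertex set. For $\tau\in[0,t]$ define the \emph{lag}
\[\psi(\tau)=\dist(y+\tau a,V')-\rho(y)-\theta\tau .\]
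It never increases as $V'$ grows. Initially $\psi(0)=0$ and $\psi(t)=tS$. We must reach $\psi(t)\le tS/2$.

\emph{Scales.} Put $\ell=2^{-J-3}tS$. By~\eqref{eq:good}, $t/\ell\le C2^J/\delta$. Also $\theta\le C\delta$. So we can fix $\Lambda=e^{CJ}\ge2$, the same for all good pairs, such that $\Lambda\ge\theta t/\ell$ and $\Lambda^J\ge Mt/\ell$. Let $m$ be the least integer with $t\Lambda^{-m}\le\ell/M$, and let $R_j=t\Lambda^{j-m}$ for $0\le j\le m$. Then $1\le m\le J$ and
\begin{equation}\label{eq:scales}
MR_0\le\ell<MR_1,\qquad\theta R_j\le\ell\quad(j<m).
\end{equation}
Let $\ell_j=(2^{j+2}-3)\ell$, so that $\ell_0=\ell$, $\ell_{j+1}=2\ell_j+3\ell$ and $\ell_m\le tS/2$. Let $p_*=e^{-CJ}\delta^{3d/2+D}$ with $C$ large enough, and let $n$ be a positive integer.

\emph{Claim.} Let $0\le j\le m$. Suppose that at some iteration $\psi(\tau_0)\le\lambda$, where $0\le\lambda\le tS/2-\ell_j$. Then $(2^j-1)n$ iterations later,
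\[\psi\le\lambda+\ell_j\quad\text{on }[\tau_0,\tau_0+R_j]\cap[0,t],\]
except with conditional probability at most $\epsilon_j=((2\Lambda+1)^j-1)e^{-p_*n}$.

For $j=0$ this follows from $MR_0\le\ell$. To pass from $j$ to $j+1$, first apply the claim for $j$ at $\tau_0$. If $\tau_0+R_j\ge t$, we are done. Otherwise, on the segment $\Gamma=\{y+\tau a:\tau_0\le\tau\le\tau_0+R_j\}$, the distance to $V'$ is now at most
\[L=\rho(y)+\theta(\tau_0+R_j)+\lambda+\ell_j .\]
Here $r\le L$ and $L+\ell\le\rho(y+ta)\le q+2r$. So the set $\Omega$ of Lemma~\ref{lem:volume} lies in $\B_{q+3r}(x)\subseteq\X$. From now on, if $\xrand\in\Omega$ and $y+\tau a$ is the point of $\Gamma$ nearest to $\xrand$, then by~\eqref{eq:scales},
\[\|\xnear-y-\tau a\|\le L+\ell\le\rho(y)+\theta\tau+\lambda+\ell_j+2\ell .\]

Cut $[\tau_0+R_j,\min\{t,\tau_0+R_{j+1}\}]$ into consecutive \emph{windows} of length $R_j/2$, discarding a shorter remainder. Fix a window. Suppose that $\xrand\in\Omega$, that the sampled duration $t'$ puts $\tau+t'$ in the window, and that $K_u\|u'-u\|\le\ell/R_{j+1}$. Then $t'\le R_{j+1}$. Lemma~\ref{lem:prop} applies because $\lambda+\ell_j+3\ell\le tS$, and it shows that the lag at $\tau+t'$ becomes at most $\lambda':=\lambda+\ell_j+3\ell$. Call a point with lag at most $\lambda'$ a \emph{seed}.

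By~\eqref{eq:scales}, the control radius $\ell/(K_uR_{j+1})$ is at most $1$. So each iteration creates a seed in the window with probability at least
\begin{align*}
&c\,\|a\|R_j\,r^{d/2}\ell^{d/2-1}\cdot R_j\cdot(\ell/R_{j+1})^D\\
&\quad\ge e^{-CJ}\,(\|a\|tS)\,(tS)^{d/2}\,S^{D-2}\,r^{d/2}\ \ge\ p_* .
\end{align*}
The first inequality uses $R_j^2R_{j+1}^{-D}\ge\Lambda^{-2}t^{2-D}$, which is where $D\ge2$ is needed. The second uses $\|a\|tS\ge c\delta^2$, $tS\ge c\delta^2$ and $S\ge c\delta$.

After $n$ iterations every window contains a seed, except with probability $2\Lambda e^{-p_*n}$. Choose one seed in each window, and add the seed $\tau_0+R_j$. This gives at most $2\Lambda$ seeds. Consecutive ones are at most $R_j$ apart, and the last is within $R_j$ of $\min\{t,\tau_0+R_{j+1}\}$. Since $\lambda'\le tS/2-\ell_j$, we may apply the claim for $j$ at all of them, over the same $(2^j-1)n$ iterations. The lag is then at most $\lambda'+\ell_j=\lambda+\ell_{j+1}$ on the whole required interval. The total failure probability is at most $(2\Lambda+1)\epsilon_j+2\Lambda e^{-p_*n}=\epsilon_{j+1}$, which proves the claim.

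Finally, take $j=m$, $\tau_0=\lambda=0$, $n=\lceil p_*^{-1}\ln(2(2\Lambda+1)^J)\rceil$ and $k_0=2^Jn$.
\end{proof}

\begin{theorem}\label{thm:time}
Let $d,D\ge2$. Under the assumptions of Theorem~\ref{thm:random}, random-control RRT satisfies
\[\E N\le\delta^{-(3d/2+D+1)}\,e^{C\sqrt{\ln(1/\delta)}} .\]
\end{theorem}
\begin{proof}
Split the run into blocks of $k_0$ iterations. Consider a block that starts with $V\cap\Xgoal=\emptyset$, and let primes denote values at its end. Fix an active time. By Lemmas~\ref{lem:transport} and~\ref{lem:chord},
\[\E\,\E_P\Big[\frac{(\rho-\rho')(y+ta)}t\Big]\ge\frac14\Big(G-\frac g2\Big).\]
On the other hand, $t<2r/\|a\|$ for every pair and $\rho<\delta$ on $B$, so
\[\E_P\Big[\frac{(\rho-\rho')(y+ta)}t\Big]\le\frac{2r\|a\|}Z\int_B(\rho-\rho')\le\frac{2rM}Z(\Phi_s-\Phi_s').\]
Averaging over $s$ and using Lemma~\ref{lem:gronwall} gives $\E[\Phi-\Phi']\ge Zg/(16rM)\ge c\delta^{d+2}$. Since $0\le\Phi\le C\delta^{d+1}$, the expected number of blocks that start before the goal is reached is at most $C/\delta$. Hence $\E N\le Ck_0/\delta$.
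\end{proof}

\section{Lower bounds for RRT}\label{sec:lower}
In our hard problems the robot can climb only slowly, and only by zigzagging close to an axis. Throughout this section $d\ge2$, $\delta$ is sufficiently small, and the constants depend only on $d$ and $D$.

\subsection{Preliminaries}
Write $x=(\bar x,x_d)$ with $\bar x\in\R^{d-1}$, and call $x_d$ the \emph{height}. The \emph{directions} are the vectors $\pm\be_1,\dots,\pm\be_{d-1}$. Let
\[\X=\F=[-1,1]^{d-1}\times[5\delta-2,5\delta],\]
and let $\xinit=0$, $\U=[0,1]^D$ and $\Tp=1$. Fix distinct interior points $u^+,u^-$ of $\U$ and a small $c_0>0$, and put $\Delta(u)=\min_\pm\|u-u^\pm\|$. Fix a Lipschitz map $h:\U\to\R^{d-1}$ with $\|h\|\le1$ that equals $\pm\be_1$ on $\B_{c_0}(u^\pm)$ and equals each direction on a subset of $\{\Delta\ge c_0\}$ of positive measure. These choices do not depend on $\delta$. The dynamics are
\begin{equation}\label{eq:hard}
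\dot{\bar x}=h(u),\qquad\dot x_d=\max\{2\delta-\|\bar x\|-\Delta(u),\,-\sqrt\delta\}.
\end{equation}
They satisfy (A1) and (A2), with $M,K_x,K_u,\kappa$ and $|\X|$ independent of $\delta$.

Let $\pi$ alternate between $u^+$ and $u^-$ every $\delta$ time units, for a total time $T=2$. Along $\pi$ we have $\|\bar x\|\le\delta$, so its final height lies in $[2\delta,4\delta]$. Set $\Xgoal=\B_\delta(\pi(2))$. Then $\pi$ is a $\delta$-solution, and every goal state has height greater than $\delta$.

Put $\sigma_u=\min\{\delta+\Delta(u),\sqrt\delta\}$. For any constant control $u$,
\begin{equation}\label{eq:height}
\text{height gained in time }t\ \le\ 18\delta^2-\sigma_ut .
\end{equation}
Indeed, if $\Delta(u)\ge c_0$ then $\dot x_d=-\sigma_u$. Otherwise $\dot x_1=\pm1$. Then $\dot x_d\le-\sigma_u$ while $|x_1|\ge3\delta$, and $\dot x_d\le3\delta-\sigma_u$ during the remaining time, which is at most $6\delta$. In particular, every piecewise constant solution has at least $1/(18\delta)$ pieces.

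The function $x_d+\sqrt\delta\,(\|\bar x\|-2\sqrt\delta)_+$ does not increase along trajectories where $\|\bar x\|\ge2\sqrt\delta$, and it is at most $5\delta$ elsewhere in $\X$. So it is at most $5\delta$ on the whole tree, and all vertices of height at least $-\delta$ lie in
\[\mathcal K=\{x:\|\bar x\|\le8\sqrt\delta,\ -\delta\le x_d\le5\delta\}.\]
Let $\omega=\delta^{3/2}$. Partition $\R^d$ into a grid of \emph{cells} with horizontal sides $\omega$ and height $\delta^2$, and let $\Q$ be the set of cells that meet $\mathcal K$. A cell $Q\in\Q$ is \emph{screened} in direction $\be$ if the tree has a vertex $v_0+t(\be,-\sqrt\delta)$ with $v_0\in Q$ and $t\in[2d\omega,3d\omega]$. Let $m(Q)$ be the number of directions in which $Q$ is not screened. It never increases.

\subsection{Lower bound proofs}
A cell that is selected often soon becomes screened, and from then on it is selected rarely.

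\begin{lemma}\label{lem:screen}
Let $Q\in\Q$. If $m(Q)>0$ and $\xnear\in Q$, then with probability at least $c\omega$ the iteration uses a control with $\Delta\ge c_0$ and decreases $m(Q)$. If $m(Q)=0$, then $\Pr[\xnear\in Q]\le C\omega^{d-1}\delta$.
\end{lemma}
\begin{proof}
For the first statement, take an unscreened direction $\be$. It suffices to draw a control with $\Delta\ge c_0$ and $h=\be$, and a duration in $[2d\omega,3d\omega]$. This short descending move stays in $\X$.

For the second, suppose that a sample $y$ selects $v\in Q$. Choose a direction $\be$ with $\langle\bar y-\bar v,\be\rangle=\|\bar y-\bar v\|_\infty$, and let $v'=v_0+t(\be,-\sqrt\delta)$ be the corresponding screening vertex. Since $v$ and $v_0$ share a cell and $t\ge2d\omega$, we have $\|v'-v\|\le2t$ and $v_d-v_d'\in[\sqrt\delta\,t/2,2\sqrt\delta\,t]$. Now $\|y-v\|\le\|y-v'\|$ gives
\[\tfrac t2\|\bar y-\bar v\|_\infty+(v_d-y_d)(v_d-v_d')\le\langle y-v,v'-v\rangle\le2t^2 .\]
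As $y\in\X$, we have $y_d-v_d\le7\delta$. It follows that $\|\bar y-\bar v\|_\infty\le C\omega$ and $v_d-y_d\le4t/\sqrt\delta\le C\delta$. So $y$ lies in a fixed box around $Q$ of volume $C\omega^{d-1}\delta$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $D\ge1$, and let $\alpha$ be as in~\eqref{eq:alpha}. For sufficiently small $\delta$, random-control RRT on the problem~\eqref{eq:hard} satisfies the following.
\begin{itemize}
\item[(a)] $\Pr[N>k]\ge\exp(-C\delta^{-(d-1)/2}-C\delta^{d+D+1}k)$ for all $k$.
\item[(b)] With probability at least $1-e^{-1/(2\delta)}$, we have $N\ge c\delta^{-\alpha}$ if $D\ge2$, and $N\ge c\delta^{-\alpha}/\ln(1/\delta)$ if $D=1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Consider a move from the half-space $H=\{x_d\le0\}$ that ends outside $H$. By~\eqref{eq:hard} and~\eqref{eq:height}, it has $\Delta(u)<2\delta$ and $t<18\delta$, and it starts at a point with $\|\bar x\|<20\delta$ and $-18\delta^2<x_d\le0$. Let $\Q_0\subseteq\Q$ consist of the cells that contain such points. There are at most $C(\delta/\omega)^{d-1}$ of them. Define
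\[Y=2^{-\sum_{Q\in\Q_0}m(Q)}\,\one_{V\subset H}.\]

Condition on the tree and on $\xnear$. If $\xnear$ lies in no cell of $\Q_0$, then $Y$ cannot decrease. Otherwise $Y$ decreases with probability at most $C\delta^{D+1}=o(\omega)$. If the cell has $m(Q)>0$, then $Y$ doubles with probability at least $c\omega$, so its expectation does not decrease. By Lemma~\ref{lem:screen}, the cells of $\Q_0$ with $m(Q)=0$ are selected with total probability at most $C\delta^d$.

Hence each iteration multiplies $\E Y$ by at least $1-C\delta^{d+D+1}$. Initially $Y\ge\exp(-C\delta^{-(d-1)/2})$, and after $k$ iterations $Y\le\one_{N>k}$. This proves (a).

(b) Let $\sigma=\sqrt\delta$ if $D=1$, and $\sigma=\delta$ if $D\ge2$. Put $\nu=\sqrt\delta/\sigma\ge1$, and define the norm
\[\|\bar z\|_*=\max\{\sigma|z_1|,\sqrt\delta\,|z_2|,\dots,\sqrt\delta\,|z_{d-1}|\}.\]
The \emph{cone} of a point $v$ is $\{x:x_d\le v_d-\|\bar x-\bar v\|_*\}$. It contains the cone of each of its points. Call a control \emph{special} if $\Delta(u)<\sigma+2\delta$. Any other control has $\dot x_d\le-\|\dot{\bar x}\|_*$: either $\Delta(u)\ge c_0$ and $\dot x_d=-\sqrt\delta$, or $\dot{\bar x}=\pm\be_1$ and $\dot x_d\le-\sigma$. So only special controls can enlarge the union of the cones of the vertices.

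Give a cell the weight $\mathrm{wt}(Q)=\sup_{x\in Q}e^{x_d/\delta^2}$, and let
\[W=\sum\big(1+m(Q)\big)\,\mathrm{wt}(Q),\]
where the sum is over the cells of $\Q$ that meet $H$ or the cone of some vertex. Initially $W\le\delta^{-C}$. Once the goal has been reached, $W\ge e^{1/\delta}$.

In the $i$th layer of cells below $v$, the cone of $v$ meets at most $C\nu(i+1)^{d-1}$ cells. Adding a vertex $v$ therefore increases $W$ by at most $C\nu e^{v_d/\delta^2}$. Given $\xnear\in Q\in\Q$, inequality~\eqref{eq:height} bounds the expected increase due to special controls by
\[C\nu\,\mathrm{wt}(Q)\int_{\Delta(u)<3\sigma}\int_0^1e^{-\sigma_ut/\delta^2}\,dt\,du\le C\mu\,\mathrm{wt}(Q),\]
where $\mu=\delta^2\ln(1/\delta)$ if $D=1$, and $\mu=\delta^{D+1/2}$ if $D\ge2$. Here we bounded the inner integral by $\delta^2/\sigma_u$. In both cases $\mu=o(\omega)$.

If $m(Q)>0$, screening decreases $W$ by at least $c\omega\,\mathrm{wt}(Q)$ in expectation, so the net expected change is negative. If $m(Q)=0$, the cell is selected with probability at most $C\omega^{d-1}\delta$. If $\xnear$ lies in no cell of $\Q$, its height is below $-\delta$, so any new vertex is in $H$ and $W$ does not increase. Every cell of $\Q$ that contains a vertex is counted in $W$. Hence each iteration multiplies $\E W$ by at most $1+C\mu\omega^{d-1}\delta$, and Markov's inequality gives
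\[\Pr[N\le k]\le\delta^{-C}\exp\big(C\mu\omega^{d-1}\delta k-1/\delta\big).\]
This is at most $e^{-1/(2\delta)}$ for $k\le c/(\mu\omega^{d-1}\delta^2)$. Finally, $\mu\omega^{d-1}\delta^2$ equals $\delta^\alpha\ln(1/\delta)$ if $D=1$, and $\delta^\alpha$ if $D\ge2$.
\end{proof}

For best-input extension we keep $\X$, $\F$, $\xinit$, $\Xgoal$ and $\Tp$, and use a finite control set whose velocities are
\begin{equation}\label{eq:hard2}
0,\qquad(\pm\be_j,0)\ \ (j<d),\qquad\big(\pm\be_1,(2\delta-\|\bar x\|)_+\big).
\end{equation}
Condition (A1) holds with $K_x=1$ and $M=2$, and the same $\pi$ is a $\delta$-solution.

\begin{theorem}\label{thm:bestlower}
Let $d\ge2$. For sufficiently small $\delta$ there is $a_\delta>0$ such that best-input RRT on the problem~\eqref{eq:hard2} satisfies $\Pr[N>k]\ge a_\delta\exp(-C\delta^{d+2}k)$ for all $k$.
\end{theorem}
\begin{proof}
Let $H_0=\X\cap\{x_d=0\}$. Suppose that $V\subset H_0$ and that the sample has height at most $0$. A move that gains height is then strictly worse than the corresponding horizontal move. So, conditioned on all samples up to a given iteration having negative height, the algorithm acts as best-input RRT for the horizontal system in $[-1,1]^{d-1}$. Apply Theorem~\ref{thm:best} in dimension $d-1$ to finitely many small goal balls. It follows that, with positive probability, after some fixed number of iterations $V\subset H_0$ and every point of $H_0$ is within $\delta^2$ of $V$.

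From such a tree, suppose that a sample $y$ selects $v$ and yields the vertex $v+(\pm t\be_1,z)$ with $z>0$. Then $0<y_d\le5\delta$, $z\le2\delta t$ and $\|\bar y-\bar v\|\le\delta^2$. The chosen control does at least as well as the zero velocity, so
\[t^2\le2t\|\bar y-\bar v\|+2zy_d\le22\delta^2t .\]
Thus $t\le22\delta^2$. The move must also visit $\{\|\bar x\|<2\delta\}$, so $\|\bar y\|\le3\delta$. In each further iteration, the tree therefore leaves $H_0$ with probability at most $C\delta^d\cdot\delta^2$.
\end{proof}

\section{Probabilistic completeness of RRT without Lipschitz continuity}\label{sec:cont}
We now drop (A1) and (A2). We keep $f$ bounded and continuous, and add only the following condition.
\begin{itemize}
\item[(A0)] For each initial state and measurable control, \eqref{eq:ode} has a unique solution forward in time.
\end{itemize}
Durations may now follow any fixed distribution on $[0,\infty)$, and random controls any fixed distribution with support $\U$. The next lemma replaces Lemma~\ref{lem:gronwall}.

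\begin{lemma}\label{lem:aim}
Assume (A0), and let $\pi$ be a $\delta$-solution. There is $g_0>0$ such that, for every finite $V\ni\xinit$ disjoint from $\Xgoal$, there are a point $z$, a vertex $v$ nearest to $z$, and $u\in\U$ with
\[\|z-v\|\le\delta/4,\quad\B_{\delta/2}(v)\subseteq\F,\quad\langle z-v,f(v,u)\rangle\ge g_0 .\]
\end{lemma}
\begin{proof}
Let $\chi:\R^d\to[0,1]$ be continuous, equal to $1$ within distance $\delta/4$ of the image of $\pi$, and equal to $0$ at distance $\delta/2$ or more. If the lemma fails, then for every $n$ there is such a set $V_n$ for which $\chi(v)\langle z-v,f(v,u)\rangle\le1/n$ whenever $u\in\U$, $v\in V_n$ is nearest to $z$, and $\|z-v\|\le\delta/4$.

Put $\tau=t_\pi/n$. Define a curve by $z_n(0)=\xinit$ and $\dot z_n(s)=\chi(v_i)f(v_i,\Upsilon(s))$ on $[i\tau,(i+1)\tau]$, where $v_i\in V_n$ is nearest to $z_n(i\tau)$. Let $\rho_i=\dist(z_n(i\tau),V_n)$. Then $\rho_0=0$ and, as long as $\rho_i\le\delta/4$,
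\[\rho_{i+1}^2\le\|z_n((i+1)\tau)-v_i\|^2\le\rho_i^2+2\tau/n+M^2\tau^2 .\]
So for large $n$ we have $\rho_i^2\le(2t_\pi+M^2t_\pi^2)/n$ for all $i\le n$.

By the Arzel\`a--Ascoli theorem and dominated convergence, a subsequence of $z_n$ converges uniformly to a solution of $\dot z=\chi(z)f(z,\Upsilon)$. Since $\chi=1$ near $\pi$, (A0) forces this solution to be $\pi$. Hence some $V_n$ meets $\B_\delta(\pi(t_\pi))\subseteq\Xgoal$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:cont}
Fix a distribution of durations and either variant of RRT.
\begin{itemize}
\item[(a)] Suppose that $\Pr[0<t<\epsilon]>0$ for every $\epsilon>0$. Then for every problem that satisfies (A0) and has a $\delta$-solution for some $\delta>0$, there are $a',b'>0$ with $\Pr[N>k]\le a'e^{-b'k}$ for all $k$.
\item[(b)] Otherwise, there is a problem with smooth dynamics and a $\delta$-solution on which $N=\infty$ almost surely.
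\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $V\cap\Xgoal=\emptyset$, take $z,v,u$ from Lemma~\ref{lem:aim}, and put $y_0=(z+v)/2$. Every $v'\in V$ has $\|v'-z\|\ge\|v-z\|$, so the parallelogram law gives
\[\|v'-y_0\|^2\ge\|v-y_0\|^2+\tfrac12\|v'-v\|^2 .\]
If $\xrand\in\B_\eta(y_0)$, then $\|\xnear-y_0\|\le\|v-y_0\|+2\eta$, and hence $\|\xnear-v\|^2\le\eta\delta+8\eta^2$.

We have $\langle y_0-v,f(v,u)\rangle\ge g_0/2$, and $f$ is uniformly continuous on compact sets. So there are $\eta\in(0,\delta/8)$ and $t_0>0$, independent of $V$, such that the following holds for $\xrand\in\B_\eta(y_0)$. Every trajectory from $\xnear$ stays in $\B_{\delta/2}(v)$ up to time $t_0$, and if $\|u'-u\|<\eta$ then
\[\frac d{dt}\|\varphi_t(\xnear,u')-\xrand\|^2\le-\frac{g_0}2\qquad(0\le t\le t_0).\]

Choose $t_1>0$ with $\Pr[t_1\le t\le t_0]>0$. For random controls, compactness of $\U$ bounds $\Pr[\|u'-u\|<\eta]$ from below uniformly in $u$. The best input does at least as well as $u$. So in both variants, with probability at least some $p>0$ independent of $V$, the sample lies in $\B_\eta(y_0)$ and a vertex is added with
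\[\|\xnew-\xrand\|^2\le\rho(\xrand)^2-g_0t_1/2 .\]
Since $\rho(\xrand)\le\delta$, this vertex is at distance at least $g_0t_1/(4\delta)$ from $V$.

Let $n_k$ count the vertices added in the first $k$ iterations that are this far from all earlier ones. As $\X$ is bounded, $n_k$ never exceeds some constant $n_*$. By induction, $\E[2^{-n_k}\one_{N>k}]\le(1-p/2)^k$. Therefore $\Pr[N>k]\le2^{n_*}e^{-pk/2}$.

(b) Let $\Pr[0<t<\epsilon]=0$. Take $\dot x=(\cos u,\sin u)$ with $\U=[0,2\pi]$, and let $\X=\F$ be an open disk of diameter less than $\epsilon$ centered at $\xinit$. Let the goal be a smaller disk inside it that avoids $\xinit$. A straight segment is a $\delta$-solution for some $\delta>0$, but almost surely every move of positive duration leaves $\F$.
\end{proof}

\section{Discussion}\label{sec:disc}
Kleinbort et al.~\cite{KSLBH} asked about three further variants of RRT. Theorem~\ref{thm:best} shows that the first, with random durations and best input, is PC. The other two use a fixed duration or durations above a threshold, and the elementary example in Theorem~\ref{thm:cont}(b) shows that they are not PC in general. That example does not address the weaker notion of completeness relative to solutions built from the permitted durations. Theorem~\ref{thm:cont}(a) responds to their suggestion to relax Lipschitz continuity.

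Several questions remain. Our bounds on the number of iterations of random-control RRT differ by a factor $O(\ln(1/\delta))$ for $D=1$, and by a factor $e^{O(\sqrt{\ln(1/\delta)})}$ for $D\ge2$. For best-input extension, Theorem~\ref{thm:best} gives $\E N\le C\delta^{-(2d+3)}$. We have proved that its failure rate is optimal, but not that this bound on $\E N$ is. Our constants depend exponentially on $K_xT$, and we have not tried to optimize this dependence. Finally, the dynamics in our lower bounds vary with $\delta$, within fixed speed and Lipschitz bounds. It would be interesting to find the exponents for specific systems, such as the double integrator or the Dubins car.

\end{document}
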